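# How Few Nodes Identify a Stochastic Block Model? An Answer from Irreducible Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many nodes a stochastic block model needs in order to be identifiable. For $q$ communities and generic parameters, the best known sufficient size is $2q$. We show that the minimal size is $(2+o(1))\sqrt{\log_2 q}$. The proof treats the covariance of the gradient of a subgraph density as a permutation-equivariant linear layer, and controls its kernel and spectrum using irreducible representations and Schur's lemma.

We then apply the method to graphlet kernels. Almost every graph on $q$ vertices was known to be determined by its graphlet counts of size $O(\log q)$. We show that the correct order is $\Theta(\sqrt{\log q})$, so a graphlet histogram of polynomial dimension is a complete invariant for almost all graphs.

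## 1 Introduction

The stochastic block model (SBM) is the basic latent variable model for graphs. Every node receives one of $q$ hidden labels, and edges appear independently, with probabilities that depend on the labels. The parameters can be learned from $s$-node graphs, or from the frequencies of $s$-node motifs, only if the distribution of an $s$-node graph determines them. How large must $s$ be?

Existing answers rely on explicit factorizations. Allman et al. (2011) used Kruskal's theorem to prove generic identifiability from roughly $q^4/16$ nodes. Celisse et al. (2012) reduced this to $2q$ using Vandermonde matrices. Counting parameters, however, only forces $s$ to be of order $\sqrt{\log q}$.

We close this gap using the approach of Sverdlov et al. (2025), who characterize equivariant layers of neural networks by decomposing a permutation representation into irreducibles and applying Schur's lemma. The SBM parameter space is a representation of the group that relabels communities. At a suitable random point, the covariance of the gradient of a subgraph density is an equivariant layer on this space. Although the layer has about $q^2/2$ rows, it consists of two $3\times3$ blocks and one scalar. This gives its kernel and a polynomial spectral gap. The gap in turn lets us compare the gradients of many different densities with independent Gaussian vectors.

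Our contributions are:

- We prove that the minimal size for generic identifiability of the SBM is $(2+o(1))\sqrt{\log_2 q}$.
- We prove, for every $q$, that generic local identifiability from $k$ nodes implies generic global identifiability from $k+3$ nodes.
- We prove that graphlets of size $(2\sqrt2+o(1))\sqrt{\log_2 q}$ determine almost every graph on $q$ vertices. This is optimal up to a factor of $\sqrt2$.

## 2 Related work

**Identifiability of Block Models.** Allman et al. (2009) treated two communities. The general bounds of Allman et al. (2011) and Celisse et al. (2012) were described above, and we know of no earlier bound that is sublinear in $q$. Bickel et al. (2011) developed estimation from subgraph densities. A stronger requirement, that every block model be determined among all graphons, was studied by Lovász & Sós (2008). Grzesik et al. (2024) showed that $4q^2-q$ nodes suffice for it, and $2q+1$ when the communities have distinct degrees.

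**Completeness of Graphlet Counts.** The graphlet kernel (Shervashidze et al., 2009) represents a graph by the numbers of its induced $s$-vertex subgraphs of each isomorphism type. In combinatorics this histogram is called the $s$-deck. Demidovich et al. (2023) showed that a uniformly random graph on $q$ vertices is determined by it with high probability when $s\ge2\log_2q+11$, and is not when $s\le2\sqrt{\log_2q}$. For a random vertex coloring of a known random graph, their bounds are $2\log_2q+8$ and $\sqrt{2\log_2q}$. We show that both lower bounds have the right order, and that the second has the right constant.

**Techniques.** Gaussian limits for signed subgraph counts are classical (Janson, 1994), and large families of subgraph counts serve as vertex signatures in graph matching (Barak et al., 2019; Mao et al., 2023). We need a version with growing dense patterns, non-injective maps, and arbitrarily small polynomial error. Our local-to-global proof starts with a generic-point argument from rigidity theory (Connelly, 2005). Closing a set of invariants under differential operators is related in spirit to Mendes & Radeschi (2020). The last step in Section 5 is the simultaneous diagonalization familiar from the method of moments and orbit recovery (Bandeira et al., 2023).

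## 3 Preliminaries

Let $\mathcal P$ be the space of pairs $\theta=(\pi,B)$, where $\pi\in\mathbb R^q$ and $B$ is a real symmetric $q\times q$ matrix. Its coordinates are indexed by the *vertices* ($\pi_i$), *loops* ($B_{ii}$) and *pairs* ($B_{ij}$, $i<j$) of $[q]$. We use the standard inner product in these coordinates, and write $p=q+q(q+1)/2$ for the dimension. The group $S_q$ acts on $\mathcal P$ by relabeling.

When $\pi$ is a probability vector and $B$ has entries in $[0,1]$, the $s$-node SBM draws labels $z_1,\dots,z_s$ independently from $\pi$. It then joins each pair of nodes $u\ne v$ independently with probability $B_{z_uz_v}$. We denote by $s^*(q)$ the least $s$ for which almost every such $\theta$ is determined, up to relabeling, by the distribution of this graph.

For a simple graph $F$ on $[k]$, which we call a *pattern*, its density is the polynomial

$$t_F(\theta)=\sum_{\varphi:[k]\to[q]}\ \prod_{u\in[k]}\pi_{\varphi(u)}\prod_{uv\in E(F)}B_{\varphi(u)\varphi(v)}=\sum_\varphi\theta^{\alpha(F,\varphi)}.$$

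The exponent vector $\alpha(F,\varphi)\in\mathcal P$ records the multiplicity of each vertex, loop and pair in the image multigraph $\varphi(F)$. Its norm is at most $k^2$. Let $\mu_s(\theta)$ be the list of densities of all patterns with at most $s$ vertices. By inclusion–exclusion, the $s$-node distribution and $\mu_s(\theta)$ determine each other.

We write $(a)_b=a(a-1)\cdots(a-b+1)$. In asymptotic statements $q\to\infty$ and $k=\Theta(\sqrt{\log q})$, so that $k^{O(k)}=q^{o(1)}$.

**Schur's lemma on the parameter space.** Let $q\ge4$. Denote by $\mathbf S$ the trivial representation, by $\mathbf V$ the vectors in $\mathbb R^q$ that sum to zero, and by $\mathbf M$ the symmetric matrices with zero diagonal and zero row sums. These are absolutely irreducible and pairwise non-isomorphic (Sverdlov et al., 2025, Section 4).

The vertex coordinates and the loop coordinates each form a copy of $\mathbf S\oplus\mathbf V$. The pair coordinates split into the constant vectors, the vectors $(r_i+r_j)_{i<j}$ with $r\in\mathbf V$, and $\mathbf M$. Hence

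$$\mathcal P\cong(\mathbf S\otimes\mathbb R^3)\oplus(\mathbf V\otimes\mathbb R^3)\oplus\mathbf M. \tag{1}$$

Schur's lemma has two consequences:

- An equivariant linear map $\mathcal P\to\mathcal P$ acts by a $3\times3$ matrix on each of the first two summands, and by a scalar on the third. It therefore has at most seven distinct eigenvalues.
- An invariant subspace has the form $(\mathbf S\otimes L_0)\oplus(\mathbf V\otimes L_1)\oplus M'$, where $L_0,L_1\subseteq\mathbb R^3$ are subspaces and $M'$ is $0$ or $\mathbf M$.

## 4 Identifying block models

The goal of this section is the following theorem.

**Theorem 4.1.** *For every $\varepsilon>0$ and all sufficiently large $q$,*

$$2\sqrt{\log_2q}\;<\;s^*(q)\;\le\;(2+\varepsilon)\sqrt{\log_2q}.$$

We first find a point at which the Jacobian of $\mu_k$ has rank $p$. Its minors are polynomials, so this point may be complex, and we choose it at random. We then pass from local to global identifiability.

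### 4.1 Patterns that behave like Gaussians

We need many patterns that remain recognizable after a bounded number of their vertices are merged or hidden.

**Lemma 4.2.** *For every fixed $R\ge1$ and all large $k$, there is a family $\mathcal F$ of $2^{k^2/2-O(k\log k)}$ patterns on $[k]$ with the following properties.*

1. *Each $F\in\mathcal F$ stays connected when at most $2R$ vertices are deleted.*
2. *Each $F\in\mathcal F$ is not regular, and its adjacency matrix satisfies $F_{ab}+F_{cd}\ne F_{ac}+F_{bd}$ for some distinct $a,b,c,d$.*
3. *Let $F,F'\in\mathcal F$, let $\varphi,\varphi':[k]\to[q]$ have images of size at least $k-R$, and let $Z\subseteq[q]$ have size at most $R$. If $\varphi(F)$ and $\varphi'(F')$ have the same edges, with multiplicity, at every vertex of $\operatorname{im}\varphi\setminus Z$, then $F=F'$ and $\varphi=\varphi'$.*

The proof is in Appendix A. We call a family with these three properties *$R$-separated*. We use such families with two kinds of random points:

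- **Phases.** All coordinates of $\theta$ are independent and uniform on the complex unit circle. A map $\varphi$ is *admissible* if its image has size at least $k-R$.
- **Signs.** We set $\pi_i=1$ and $B_{ii}=0$, and the pair coordinates are independent uniform signs. A map is *admissible* if it is injective.

**Proposition 4.3.** *For every $\eta>0$ there is a constant $R$ such that the following holds in both models, for all large $q$. Let $1\le d\le q^2$, and let $\mathcal F$ be an $R$-separated family of $N\ge dq^\eta$ patterns. Suppose that vectors $c_{F,\varphi}\in\mathbb R^d$ satisfy, for every $F\in\mathcal F$,*

$$\sum_{\varphi\text{ admissible}}c_{F,\varphi}c_{F,\varphi}^T=I_d,\qquad\|c_{F,\varphi}\|\le q^{22-k/2}.$$

*Put $y_F=\sum_{\varphi\text{ admissible}}\theta^{\alpha(F,\varphi)}c_{F,\varphi}$. Then, with probability at least $1-q^{-3}$,*

$$\frac1N\sum_{F\in\mathcal F}y_Fy_F^*\succeq\frac12I_d.$$

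The proof, in Appendix B, compares the monomials with independent Gaussians.

### 4.2 The covariance layer

Consider the gradient of $t_F$ in logarithmic coordinates,

$$X_F=\Big(\theta_e\frac{\partial t_F}{\partial\theta_e}\Big)_e=\sum_\varphi\theta^{\alpha(F,\varphi)}\alpha(F,\varphi).$$

To apply Proposition 4.3, we must whiten its admissible part without making the coefficients too large. Define

$$\Sigma_{F,r}=\sum_{|\operatorname{im}\varphi|\ge k-r}\alpha(F,\varphi)\alpha(F,\varphi)^T.$$

Relabeling $[q]$ permutes the terms of this sum, so $\Sigma_{F,r}$ is an equivariant linear map on $\mathcal P$.

We first record the form of its entries. Fix two coordinates $e,e'$, which together involve $j\le4$ elements of $[q]$. The product $\alpha_e\alpha_{e'}$ vanishes unless these elements lie in the image of $\varphi$. It depends only on the partition of $[k]$ into fibers, and on which fibers are sent to these $j$ elements. Therefore

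$$(\Sigma_{F,r})_{ee'}=\sum_{h=k-r}^k a_h(F,e,e')\,(q-j)_{h-j}, \tag{2}$$

where $a_h(F,e,e')$ is an integer between $0$ and $k^{k+8}$.

**Lemma 4.4.** *Let $F$ satisfy property 2 of Lemma 4.2, let $R\ge1$, and let $q$ be large. Let $v\in\mathcal P$ equal $|E(F)|$ on all vertices and $-k$ on all loops and pairs. Then $\Sigma_{F,R}$ has kernel $\operatorname{span}(v)$, and all its nonzero eigenvalues are at least $q^{k-42}$.*

*Proof.* Every exponent vector has total vertex multiplicity $k$ and total edge multiplicity $|E(F)|$, so it is orthogonal to $v$. Since $\Sigma_{F,R}\succeq\Sigma_{F,1}$, it suffices to treat $R=1$.

The kernel of $\Sigma_{F,1}$ consists of the vectors orthogonal to all $\alpha(F,\varphi)$ with $|\operatorname{im}\varphi|\ge k-1$. It is an invariant subspace, so we can examine the summands of (1) separately.

*Trivial part.* Consider the vector with constant values $\lambda_1,\lambda_2,\lambda_3$ on vertices, loops and pairs. An injective map gives the equation $k\lambda_1+|E(F)|\lambda_3=0$. A map that contracts one edge then gives $\lambda_2=\lambda_3$. The solutions are the multiples of $v$.

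*Vector part.* Suppose that $\big(\lambda_1r_i,\ \lambda_2r_i,\ \lambda_3(r_i+r_j)\big)$ lies in the kernel for every $r\in\mathbf V$. An injective map gives

$$\sum_{u\in[k]}(\lambda_1+\lambda_3\deg u)\,r_{\varphi(u)}=0.$$

Since $q>k$, the values $r_{\varphi(u)}$ are arbitrary. As $F$ is not regular, we get $\lambda_1=\lambda_3=0$. Contracting an edge gives $\lambda_2=0$.

*Matrix part.* The vector with value $1$ on the pairs $12$ and $34$, value $-1$ on the pairs $13$ and $24$, and zero elsewhere, lies in $\mathbf M$. By property 2 it is not in the kernel. By irreducibility, the kernel meets $\mathbf M$ only in zero.

It remains to bound the eigenvalues. Let

$$\kappa=(q-4)(q-5)\cdots(q-k+2)=(1-o(1))q^{k-5}.$$

By (2), $\Sigma_{F,1}/\kappa$ is an integer matrix. It is positive semidefinite, with trace at most $k^4q^k/\kappa\le q^6$. Its minimal polynomial has integer coefficients, so the product of its distinct nonzero eigenvalues is a positive integer. By Schur's lemma there are at most seven of them, and so each is at least $q^{-36}$. Finally, $\kappa q^{-36}\ge q^{k-42}$. ∎

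### 4.3 Local identifiability

**Theorem 4.5.** *Fix $\varepsilon>0$ and let $k=\lceil(2+\varepsilon)\sqrt{\log_2q}\rceil$. For all large $q$, some $p\times p$ minor of the Jacobian of $\mu_k$ is a nonzero polynomial.*

*Proof.* Take $R$ from Proposition 4.3 with $\eta=\varepsilon$. Its proof gives $R\ge200$. Take the family from Lemma 4.2.

There are only boundedly many $S_q$-orbits of coordinate pairs $(e,e')$. By (2), the matrix $\Sigma_{F,R}$ therefore takes at most $k^{O(k)}=q^{o(1)}$ values as $F$ varies. We may thus pass to a subfamily $\mathcal F$ whose members all have the same matrix $\Sigma=\Sigma_{F,R}$ and the same number of edges, and whose size is

$$N\ge q^{(2+\varepsilon)^2/2-o(1)}\ge q^{2+\varepsilon}.$$

By Lemma 4.4 there is a real $(p-1)\times p$ matrix $P$ with $P\Sigma P^T=I$ and $\|P\|\le q^{21-k/2}$. The vectors $c_{F,\varphi}=P\alpha(F,\varphi)$ satisfy the assumptions of Proposition 4.3 in the phase model, with $d=p-1$. Hence, with probability tending to one, the matrix with columns $y_F/\sqrt N$ has $p-1$ singular values that are at least $1/\sqrt2$.

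The difference $PX_F-y_F$ is a sum over inadmissible maps. Distinct monomials are orthonormal, and two maps with the same monomial have the same image. There are at most $q^{k-R}k^{2k}$ pairs of inadmissible maps with the same image, so

$$\mathbb E\|PX_F-y_F\|^2\le\|P\|^2\,k^4\,q^{k-R}k^{2k}\le q^{42-R+o(1)}.$$

The matrix with columns $(PX_F-y_F)/\sqrt N$ therefore tends to zero in Frobenius norm, in probability. It follows that with probability tending to one, the vectors $X_F$ span the hyperplane $\{x\in\mathbb C^p:v^Tx=0\}$.

The one-vertex pattern has density $\sum_i\pi_i$ and logarithmic gradient $(\pi,0)$, which almost surely lies outside this hyperplane. So at some complex point with nonzero coordinates, the Jacobian has rank $p$. ∎

### 4.4 From local to global identifiability

Theorem 4.5 leaves finitely many candidates for a generic parameter. We now show that three more nodes eliminate all of them except the relabelings. Call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $\theta\in\mathcal P$ is generic.

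**Theorem 4.6.** *Let $q$ and $k$ be arbitrary, and suppose that some $p\times p$ minor of the Jacobian of $\mu_k$ is a nonzero polynomial. If $\theta\in\mathcal P$ is generic and $\theta'\in\mathcal P$ satisfies $\mu_{k+3}(\theta')=\mu_{k+3}(\theta)$, then $\theta'$ is a relabeling of $\theta$.*

*Proof.* **A local symmetry.** Let $\nu:\mathcal P\to\mathbb R^p$ consist of the $p$ densities in the nonzero minor. They are algebraically independent polynomials with rational coefficients. Hence the entries of $\nu(\theta')=\nu(\theta)$ are algebraically independent, which forces $\theta'$ to be generic as well. In particular, $\nu$ is a diffeomorphism on some open box $U'\ni\theta'$ with rational corners.

Consider the set of $x\in\mathcal P$ such that $\mu_{k+3}(x)=\mu_{k+3}(x')$ for some $x'\in U'$. By the Tarski–Seidenberg theorem, it is described by the signs of finitely many nonzero rational polynomials. It contains $\theta$, where none of these vanish, so it contains a neighborhood $U$ of $\theta$. The smooth map $\psi=(\nu|_{U'})^{-1}\circ\nu$ on $U$ then satisfies

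$$\psi(\theta)=\theta',\qquad\mu_{k+3}\circ\psi=\mu_{k+3}.$$

**Preserved vector fields.** Say that a polynomial vector field $H$ on $\mathcal P$ is *preserved* if $d\psi_xH(x)=H(\psi(x))$ for all $x\in U$. Preserved fields are closed under linear combinations and under the Lie bracket $[H,H']=\partial_HH'-\partial_{H'}H$.

Suppose that $\partial_H\nu$ is a linear function of $\mu_{k+3}$. Then

$$d\nu_{\psi(x)}\,d\psi_xH(x)=(\partial_H\nu)(x)=(\partial_H\nu)(\psi(x))=d\nu_{\psi(x)}H(\psi(x)).$$

Since $d\nu_{\psi(x)}$ is invertible, $H$ is preserved.

We only use fields that leave $\pi$ fixed, and write them as symmetric matrices. Put

$$\Pi=\operatorname{diag}(\pi),\quad T=B\Pi,\quad w_a=T^a\mathbf 1,\quad D=\operatorname{diag}(w_1),\quad E_{a,b}=w_aw_b^T+w_bw_a^T.$$

Consider the seven fields

$$B,\quad\mathbf 1\mathbf 1^T,\quad DB+BD,\quad S_1=B\Pi B,\quad S_2=B\Pi B\Pi B,\quad E_{1,1},\quad E_{2,1}.$$

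The derivative of $t_F$ along any of them is a sum of densities of simple graphs. Each of these graphs is obtained by modifying one edge of $F$, using at most three new vertices. So all seven fields are preserved.

Using $\partial_{S_j}w_a=a\,w_{a+j}$, we compute

$$[S_1,E_{a,b}]=(a-1)E_{a+1,b}+(b-1)E_{a,b+1}, \tag{3}$$

$$[S_2,E_{a,b}]=(a-1)E_{a+2,b}+(b-1)E_{a,b+2}-E_{a+1,b+1}. \tag{4}$$

Starting from $E_{2,1}$, equation (3) with $b=1$ shows that $E_{a,1}$ is preserved for all $a\ge1$. Equation (4) with $b=1$, together with $E_{1,2}=E_{2,1}$, then gives all $E_{a,2}$. Induction on $b\ge2$ in (3) shows that $E_{a,b}$ is preserved for all $a,b\ge1$.

**The symmetry is a relabeling.** At a generic point the following conditions hold:

- $B$ is invertible, and $w_1,\dots,w_q$ form a basis.
- The diagonal entries of $D$ are distinct.
- The map $X\mapsto XT+TX$ is invertible.

Indeed, each is the non-vanishing of a rational polynomial, and all hold when $\pi=\mathbf 1$ and $B=\operatorname{diag}(1,\dots,q)$.

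Use primes for values at $\theta'$, and define an invertible matrix $O$ by $Ow_a=w_a'$ for $1\le a\le q$. The matrices $E_{a,b}$ with $1\le a,b\le q$ span all symmetric matrices. Since they are preserved,

$$d\psi_\theta(0,H)=(0,OHO^T)\quad\text{for every symmetric }H.$$

Applying this to the preserved fields $B$, $S_1$ and $\mathbf 1\mathbf 1^T$, in this order, gives

$$B'=OBO^T,\qquad\Pi=O^T\Pi'O,\qquad O\mathbf 1=\pm\mathbf 1. \tag{5}$$

Applying it to $DB+BD$ gives $XB+BX^T=0$, where $X=O^{-1}D'O-D$. By (5), the matrix $\Pi X=O^T\Pi'D'O-\Pi D$ is symmetric. Multiplying $XB+BX^T=0$ by $\Pi$ on the right therefore gives $XT+TX=0$, and so $X=0$.

Thus $OD=D'O$. Both diagonal matrices have distinct entries, so $O$ has exactly one nonzero entry in each row and column. By (5), $O$ is a permutation matrix up to a global sign, and this permutation carries $\theta$ to $\theta'$. ∎

*Proof of Theorem 4.1.* Apply Theorem 4.5 with $\varepsilon/2$, and then Theorem 4.6. The points of $\mathcal P$ that are not determined up to relabeling by $\mu_{k+3}$ form a null set. Each $t_F$ is homogeneous in $\pi$, so this set is invariant under positive scaling of $\pi$. By Fubini's theorem it is also null inside the hyperplane $\sum_i\pi_i=1$. Hence $s^*(q)\le k+3\le(2+\varepsilon)\sqrt{\log_2q}$ for large $q$.

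Conversely, let $s\le2\sqrt{\log_2q}$. Then $2^{\binom s2}\le q^2/2<p$, so the $s$-node distribution has fewer free entries than the $p-1$ free parameters. The map from parameters to distributions is polynomial, and attains its maximal rank on an open set of full measure. By the constant rank theorem, its fibers through this set have positive dimension. ∎

## 5 Graphlet counts of almost all graphs

We now turn from generic real parameters to unweighted graphs. The *$s$-graphlet counts* of a graph are the numbers of its induced $s$-vertex subgraphs of each isomorphism type. For a vertex-colored graph, the types also record the colors. Counts of a given size determine those of all smaller sizes.

Algebraic genericity is not available here. Instead, we use enough equivariant features to span the representation $\mathbb R^q=\mathbf S\oplus\mathbf V$, and read the graph in this frame.

**Theorem 5.1.** *Fix $\varepsilon>0$, and let $G$ be a uniformly random graph on $[q]$. With probability tending to one:*

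1. *If $(2\sqrt2+\varepsilon)\sqrt{\log_2q}\le s\le q$, then every graph on $[q]$ with the same $s$-graphlet counts as $G$ is isomorphic to $G$.*
2. *If $(\sqrt2+\varepsilon)\sqrt{\log_2q}\le s\le q$, then distinct vertex colorings of $G$ have distinct $s$-graphlet counts.*

*Proof.* We may assume $\varepsilon\le1$. Encode $G$ by its sign matrix $B$ with zero diagonal, so that we are in the sign model. For a pattern $F$ on $[k]$, define the equivariant feature

$$x_F=\sum_{\varphi\text{ injective}}\theta^{\alpha(F,\varphi)}\,\mathbf 1_{\operatorname{im}\varphi}\in\mathbb R^q.$$

The corresponding layer $\Sigma=\sum_\varphi\mathbf 1_{\operatorname{im}\varphi}\mathbf 1_{\operatorname{im}\varphi}^T$ does not depend on $F$. By Schur's lemma it is a scalar on each of $\mathbf S$ and $\mathbf V$. The scalar on $\mathbf V$ is the difference between a diagonal and an off-diagonal entry,

$$\lambda=k(q-k)(q-2)_{k-2}\ge q^{k-2},$$

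and the scalar on $\mathbf S$ is larger.

Put $\delta=\varepsilon/4$. We apply Lemma 4.2 and Proposition 4.3 twice, with $\eta=\delta^2/4$.

First take $k=k_1=\lceil(\sqrt2+\delta)\sqrt{\log_2q}\rceil$, which gives at least $q^{1+\delta}$ patterns. Use $d=q$ and $c_{F,\varphi}=\Sigma^{-1/2}\mathbf 1_{\operatorname{im}\varphi}$. We conclude that with probability tending to one, the features of size $k_1$ span $\mathbb R^q$.

This proves the second claim. The inner product of $x_F$ with the indicator of a color class is determined by the colored $k_1$-graphlet counts, and these inner products determine the class.

Next take $k=k_2=\lceil\delta\sqrt{\log_2q}\rceil$, which gives at least $q^\eta$ patterns. For fixed $i\ne j$, use $d=1$ and

$$c_{F,\varphi}=\langle e_i-e_j,\mathbf 1_{\operatorname{im}\varphi}\rangle/\sqrt{2\lambda}.$$

With probability at least $1-q^{-3}$, some feature of size $k_2$ takes different values at $i$ and $j$. By a union bound, this holds for all pairs with probability tending to one.

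Assume that both events occur. Let the columns of $X$ be $\mathbf 1$ and the features of size $k_1$. For each pattern $F$ of size $k_2$, put $D_F=\operatorname{diag}(x_F)$. Every entry of

$$X^TX,\qquad X^TBX,\qquad X^TD_FX \tag{6}$$

is an $S_q$-invariant polynomial in $B$ whose monomials involve at most $2k_1+k_2\le s$ vertices. Such a polynomial is a linear function of the $s$-graphlet counts.

Let $G'$ have the same counts, and use primes for its matrices. Since $X'^TX'=X^TX$ and $X$ has rank $q$, we have $X'=OX$ for an orthogonal matrix $O$. The remaining matrices in (6) give

$$O^TB'O=B,\qquad O^TD_F'O=D_F\quad\text{for all }F\text{ of size }k_2.$$

Thus each $O^Te_j$ is a common eigenvector of the matrices $D_F$. These features separate the vertices, so the common eigenvectors are multiples of coordinate vectors. Hence $O$ is a signed permutation matrix. The first column of $X'=OX$ gives $O\mathbf 1=\mathbf 1$, so $O$ is a permutation matrix and $G'\cong G$. ∎

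At the smallest size allowed in the first claim, the histogram has at most $2^{\binom s2}=q^{4+O(\varepsilon)}$ entries. At the previously known size of about $2\log_2q$, it has $q^{\Theta(\log q)}$ entries.

**Conclusion.** We showed that, to leading order, a generic stochastic block model becomes identifiable at the first size that parameter counting allows. The main step was to view a gradient covariance as an equivariant layer and analyze it one irreducible at a time. The same step gives the order of the graphlet size needed for almost all graphs.

Three questions remain. The constant for uncolored graphs lies between $2$ and $2\sqrt2$, and we do not determine it. Our size bounds are asymptotic, although Theorem 4.6 lets one certify an upper bound for any particular $q$ by a single rank computation. Finally, the results concern exact densities and counts, and they do not bound the number of samples needed for stable estimation.

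## Appendix A. Proof for the pattern family

*Proof of Lemma 4.2.* Put $c=4R$. Call a graph $F$ on $[k]$ *good* if it has property 2 and satisfies the following conditions.

- (a) Any two vertices have more than $c$ common neighbors.
- (b) For any distinct sets $C,C'\subseteq[k]$ of size at most $c$, more than $c$ vertices have different numbers of neighbors in $C$ and in $C'$.
- (c) If $|U|\ge k-c$ and an injection $\sigma:U\to[k]$ is an isomorphism from $F[U]$ to $F[\sigma U]$, then $\sigma$ is the identity.

A uniformly random graph is good with probability tending to one. Property 2 and (a) are standard. For (b), the vertices outside $C\cup C'$ distinguish the two sets independently, each with probability at least $1/2$. The failure probability is thus $2^{-\Omega(k)}$ for each of the $k^{O(1)}$ pairs of sets.

For (c), there are at most $(k+1)^ck^{2j}$ choices of $(U,\sigma)$ that move exactly $j\ge1$ vertices. Such a map moves at least $j(k-c-2)/2$ unordered pairs $e$. The equations $F_e=F_{\sigma e}$ form disjoint paths and cycles of length at least two, so at least half of them are independent. The failure probability is at most

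$$\sum_{j\ge1}(k+1)^ck^{2j}\,2^{-j(k-c-2)/4}=o(1).$$

Call two graphs *close* if they have isomorphic induced subgraphs on $k-c$ vertices. Each graph is close to at most $k^c\,k!\,2^{ck}=2^{O(k\log k)}$ graphs on $[k]$. Greedy selection gives a family $\mathcal F$ of $2^{k^2/2-O(k\log k)}$ good graphs, no two of which are close. Property 1 follows from (a).

To prove property 3, note that every vertex of $\operatorname{im}\varphi\setminus Z$ carries an edge of $\varphi(F)$, and so lies in $\operatorname{im}\varphi'$. Let $W$ consist of those vertices of $\operatorname{im}\varphi\setminus Z$ that have exactly one preimage under each map. Each map has at most $R$ fibers of size greater than one, so $|W|\ge k-4R$.

On $U=\varphi^{-1}(W)$, the map $\sigma=\varphi'^{-1}\circ\varphi$ is an isomorphism from $F[U]$ to $F'[\sigma U]$. Hence $F$ and $F'$ are close, and so $F=F'$. By (c), $\varphi=\varphi'$ on $U$.

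Now take $x\in[q]\setminus W$, and put $C=\varphi^{-1}(x)$ and $C'=\varphi'^{-1}(x)$. Both sets have size at most $R+1\le c$. For $u\in U$, the edge $\{\varphi(u),x\}$ has the same multiplicity in both images. So $u$ has equally many neighbors in $C$ and in $C'$. At most $c$ vertices lie outside $U$, and (b) gives $C=C'$. Thus $\varphi=\varphi'$. ∎

## Appendix B. Proof for the Gaussian comparison

For $F\in\mathcal F$ and admissible $\varphi$, write $\chi_{F,\varphi}=\theta^{\alpha(F,\varphi)}$. Let $g_{F,\varphi}$ be independent standard Gaussians, complex in the phase model and real in the sign model.

**Lemma B.1.** *Let $\mathcal F$ be $R$-separated, let $k>2R+1$, and fix $F_1,\dots,F_m\in\mathcal F$, with repetitions allowed. For all but at most $q^{(mk-R)/2}(mk)^{mk}$ tuples of admissible maps $(\varphi_1,\dots,\varphi_m)$,*

$$\mathbb E\prod_{t=1}^m\chi_{F_t,\varphi_t}=\mathbb E\prod_{t=1}^mg_{F_t,\varphi_t}.$$

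*The same holds if a fixed set of factors is conjugated on both sides. For every tuple, both sides lie in $[0,m!]$.*

*Proof.* The left side is $1$ if all exponents cancel (modulo two in the sign model), and $0$ otherwise. By Wick's formula, the right side counts the pairings of the factors in which paired factors have the same index $(F,\varphi)$. In the phase model, each pair must also contain exactly one conjugated factor. This proves the last assertion.

If some element of $[q]$ lies in exactly one image, both sides vanish. Assume from now on that this does not happen, and let $Z$ be the set of elements that lie in at least three images.

If $|Z|>R$, the union of the images has at most $(mk-R)/2$ elements. There are at most $q^{(mk-R)/2}(mk)^{mk}$ such tuples, and these are the exceptions.

Suppose that $|Z|\le R$. Every image contains an element outside $Z$, so no index occurs three times. The right side is therefore $0$ or $1$. If it is $1$, then the exponents cancel and the left side is also $1$.

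Conversely, suppose that the exponents cancel, and fix $t$. Each $x\in\operatorname{im}\varphi_t\setminus Z$ lies in exactly one other image, whose index we denote by $t'(x)$. Cancellation forces these two multigraphs to have the same edges at $x$. In the phase model, it also forces exactly one of the two factors to be conjugated.

If $y\notin Z$ is a neighbor of $x$ in $\varphi_t(F_t)$, then $y$ lies in the image with index $t'(x)$, and so $t'(y)=t'(x)$. Since $|\varphi_t^{-1}(Z)|\le2R$, property 1 shows that $\varphi_t(F_t)-Z$ is connected. Hence $t'(x)$ is a single index $t'$. Property 3 now gives $(F_{t'},\varphi_{t'})=(F_t,\varphi_t)$. All factors are paired in this way, so the right side is $1$. ∎

*Proof of Proposition 4.3.* Put $\ell=\lceil6/\eta\rceil$ and $R=200\ell$. Let $K=\frac1N\sum_Fy_Fy_F^*$, and let $\tilde K$ be obtained by replacing each $\chi_{F,\varphi}$ with $g_{F,\varphi}$. Then $\tilde K$ is the sample covariance of $N\ge d$ independent standard Gaussian vectors in dimension $d$.

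For such a matrix, with probability at least $1-2e^{-u^2}$,

$$\|\tilde K-I\|\le C\max(\rho,\rho^2),\qquad\rho=(\sqrt d+u)/\sqrt N,$$

where $C$ is an absolute constant (Vershynin, 2018, Theorem 4.6.1). The complex case follows from the real case in dimension $2d$. Integrating the tail gives

$$\mathbb E\operatorname{tr}(\tilde K-I)^{2\ell}\le C_\ell\,d\,(d/N)^\ell=O(q^{-4}).$$

Now expand $\operatorname{tr}(K-I)^{2\ell}$. Apart from a constant, it is a linear combination of products of $m\le4\ell$ coordinates of the vectors $y_F$ and their conjugates. The sums over patterns are averages, so the absolute values of the coefficients add up to at most $(1+d)^{2\ell}=O(q^{4\ell})$.

By Lemma B.1 and the bound on $\|c_{F,\varphi}\|$, passing to Gaussians changes the expectation of each product by at most

$$m!\cdot q^{(mk-R)/2}(mk)^{mk}\cdot q^{m(22-k/2)}\le q^{88\ell-R/2+o(1)}.$$

Consequently,

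$$\mathbb E\operatorname{tr}(K-I)^{2\ell}\le O(q^{-4})+q^{92\ell-100\ell+o(1)}=O(q^{-4}).$$

By Markov's inequality, $\|K-I\|>1/2$ has probability at most $4^\ell\cdot O(q^{-4})$, which is below $q^{-3}$ for large $q$. ∎
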